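# Cautious Reinforcement Learning without Convexity: Every Risk That Can Be Estimated Can Be Optimized

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the global optimization of *caution*, a risk placed on the state-action occupancy distribution of a discounted Markov decision process (MDP), given a generative model. We replace the usual convexity assumption by a statistical one. An objective has *degree $k$* if it is the mean of a $[0,1]$-valued statistic of $k$ independent draws from the occupancy distribution. With $S$ states, $A$ actions and effective horizon $H\ge 2\log_2S$, we prove that the minimax sample complexity of finding a globally $\epsilon$-optimal policy for such objectives is
$$\widetilde\Theta\left(\frac{SAH\,k\,\min\{k^{3/2},S\}}{\epsilon^2}\right).$$
Hence any bounded risk that can be estimated from $k$ draws can be optimized with $\widetilde O(Hk^{5/2}/\epsilon^2)$ samples per state-action pair, and the exponent $5/2$ is sharp. Convexity, smoothness and continuity are not required. We also prove a converse for each individual Lipschitz risk: once a quadratic term may be added to the objective, the per-pair cost of optimizing the risk is polynomially equivalent to the cost of estimating it.

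## 1 Introduction

In reinforcement learning (RL), an agent learns to control a Markov chain from observed transitions. For the expected discounted return, the cost of doing so is known: a generative model must be queried $\widetilde\Theta(SAH/\epsilon^2)$ times when returns are normalized to $[0,1]$ (Azar et al., 2013; Agarwal et al., 2020).

Risk-aware decisions depend on more than a mean. Zhang et al. (2020) proposed penalizing a function of the occupancy distribution, which they named caution. For convex Lipschitz caution, their primal-dual method uses $\widetilde O(SAH^2/\epsilon^2)$ samples in our normalization. Convex objectives of the occupancy are now widely studied (Hazan et al., 2019; Zahavy et al., 2021; Lin et al., 2026).

Many risks are not convex. For the variance, Zhang et al. obtain a stationary point of a surrogate problem. The variance has special structure that permits a global solution in a known model (Filar et al., 1989), but guarantees for general nonconvex utilities concern stationarity (Barakat et al., 2023). Mutti et al. (2023) study objectives computed from finitely many whole trajectories, which differ from the functions of the occupancy considered here.

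Another route is to learn a model that serves many rewards at once. Serving all rewards costs an extra factor $S$ (Jin et al., 2020). The closest work to ours is Wang (2026), which shows that serving the convex hull of $m$ rewards costs a factor $\min\{S,\log m\}$, up to other logarithms. Miryoosefi and Jin (2022) use such planners to steer a policy toward a target set. A direct application of these tools to a degree-$k$ objective needs accuracy $\epsilon/k$ for about $(SA)^k$ rewards, which leads to a factor $k^2\min\{k,S\}$.

In this paper we ask which risks can be optimized from few samples when no convexity is available. Specifically, we:

- measure a risk by the number $k$ of independent draws needed to estimate it (Sec. 3);
- give an algorithm that matches a target occupancy in *relative* error on a finite family of tests (Sec. 4);
- prove that the minimax cost of degree $k$ is a factor $k\min\{k^{3/2},S\}$ over risk-neutral RL, which is tight in all five parameters up to logarithms (Sec. 5.1);
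- show that estimability is also necessary, risk by risk, when a quadratic term is allowed (Sec. 5.2).

We borrow several devices. Chaining value functions over sampled reward approximations, one-sided variance bounds and rare-exit constructions appear in Wang (2026). The absorbing-state argument is due to Agarwal et al. (2020), and our tracking loop follows Miryoosefi and Jin (2022). The new steps are the reduction of an arbitrary statistic to low-variance tests, the relative-error planning bound, and the objective that attains the exponent $5/2$.

## 2 Preliminaries

### 2.1 Discounted Markov Decision Process

The MDP has $S$ states and $A$ actions. Let $\mathcal Z$ be the set of state-action pairs and $d=SA$. The initial distribution $\xi$ and the discount $\gamma$ are known, and $H=(1-\gamma)^{-1}$. The kernel $P$ is unknown. A query at $z\in\mathcal Z$ returns a fresh $s'\sim P(\cdot\mid z)$.

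For a function $V$ of the state, $PV(z)$ and $\mathrm{sd}_PV(z)$ are the mean and standard deviation of $V(s')$. Functions of states are also read as functions of pairs. We write $\|y\|_\mu=\langle\mu,y^2\rangle^{1/2}$. The letters $c,C$ denote positive absolute constants, and tildes hide powers of $\log(2SAHk/\epsilon)$.

### 2.2 Bellman Equation and Duality

The occupancy distribution of a policy is $\mu^\pi(z)=(1-\gamma)\sum_t\gamma^t\,\mathbb P^\pi(z_t=z)$. Over all policies, including randomized and history-dependent ones, these distributions form the polytope $\mathcal K(P)$ of probability vectors satisfying
$$\langle\mu,V-\gamma PV\rangle=(1-\gamma)\langle\xi,V\rangle\qquad\text{for all }V\in\mathbb R^S.\tag{2.1}$$
One draw from $\mu^\pi$ costs at most $H$ queries in expectation: run $\pi$ for a geometric number of steps.

The optimal value $V$ of a reward $r$ satisfies $V\ge r+\gamma PV$, with equality along an optimal deterministic policy. It is monotone in $r$ and $H$-Lipschitz in the sup norm (Puterman, 1994).

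## 3 Caution-Sensitive Policy Optimization

### 3.1 Problem Formulation

A known function $F$ combines reward and caution, and the goal is to approach $F^*=\max_{\mu\in\mathcal K(P)}F(\mu)$. An algorithm is *$\epsilon$-optimal* on a class of problems if its output satisfies $\mathbb E[F^*-F(\mu^\pi)]\le\epsilon$ on each of them. Its *cost* is its worst-case expected number of queries. Zhang et al. use the unnormalized measure $H\mu$, so our accuracy $\epsilon$ is accuracy $H\epsilon$ in their units.

**Definition 3.1.** $F$ has *degree $k$* if, for some $\psi:\mathcal Z^k\to[0,1]$,
$$F(\mu)=\mathbb E\,\psi(z_1,\dots,z_k),\qquad z_1,\dots,z_k\ \text{i.i.d. from }\mu .$$

Any objective with a $[0,1]$-valued $k$-sample estimator of bias at most $\epsilon$ is within $\epsilon$ of such a function. Other bounded ranges are handled by rescaling.

### 3.2 Examples of Caution Risk

**Example 3.1 (Variance risk).** Let $r$ and $R$ be the first and second moments of the reward at each pair. The per-step variance is $\mathbb E[R(z_1)-r(z_1)r(z_2)]$, which has degree 2. If $r$ and $R$ are unknown, $\widetilde O(\epsilon^{-2})$ reward observations per pair estimate them well enough.

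**Example 3.2 (Best or worst of $k$).** The objectives $\mathbb E\max_{i\le k}r(z_i)$ and $\mathbb E\min_{i\le k}r(z_i)$ have degree $k$. So does any bounded joint payoff of $k$ agents who independently follow one policy and stop at independent geometric times.

**Example 3.3 (Peak and distortion risks).** A maximum of $m$ functions of degree $k_0$ is within $\epsilon$ of a function of degree $O(k_0\epsilon^{-2}\log 2m)$, by Hoeffding's inequality. A risk that is 1-Lipschitz in the Kolmogorov distance between laws of $r(z)$ is within $\epsilon$ of degree $O(\epsilon^{-2})$, by the Dvoretzky–Kiefer–Wolfowitz inequality. This covers S-shaped Lipschitz distortions, which are neither convex nor concave.

## 4 Planning and Tracking with Relative Error

Fix a degree-$k$ objective and a parameter $\eta\in(0,1/12]$. Set $\alpha=\eta/k$.

**Tests.** Let $\bar\psi(z_1,\dots,z_{2k})$ be the average of $\psi$ over all ordered $k$-tuples of distinct arguments. For $Z\in\mathcal Z^{2k-1}$ and $z'\in\mathcal Z$, put
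$$f_{Z,z'}=\bar\psi(Z,\cdot)-\bar\psi(Z,z').$$
Round these functions toward zero to multiples of $\alpha$. Let $\mathcal V\subset[-1,1]^{\mathcal Z}$ consist of the rounded functions, their negatives and $0$. Then
$$|\mathcal V|\le\min\{3d^{2k},(3/\alpha)^d\}.\tag{4.1}$$
We compare distributions through the symmetric, nonnegative quantity
$$\mathcal D(\mu,\nu)=\max_{f\in\mathcal V}\big\{\langle f,\mu-\nu\rangle-6\eta\langle f^2,\mu+\nu\rangle\big\}.$$

**Rewards.** For a distribution $w$ on $\mathcal V$, let $g=\sum_fw_ff$ and $q=\sum_fw_ff^2$. Define
$$J=\lceil\log_2(\sqrt k/\eta^2)\rceil,\qquad x_j=2^{-j}/\sqrt k,\qquad m_j=2^j\lceil100\sqrt k\log(8d)\rceil .$$

**Lemma 4.1.** To every $w$ one can assign, without using any data, rewards $r_0\le r_1\le\dots\le r_J\le g$ such that
$$g-r_j\le b_j:=\sqrt{x_j(q+x_j)}\qquad\text{pointwise}.$$
As $w$ varies, the tuple $(r_0,\dots,r_j)$ takes at most $|\mathcal V|^{2m_j}$ values.

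The proof is in Appendix A.

> **Algorithm 1: Nonconvex Cautious RL**
>
> **Input:** $\psi$, $\eta$, and integers $n,T$.
> 1. Query every pair $n$ times and form the empirical kernel $\widehat P$.
> 2. Choose a target $\nu\in\arg\max_{\mathcal K(\widehat P)}F$.
> 3. Let $w_1$ be uniform on $\mathcal V$. For $t=1,\dots,T$:
>    - Let $\pi_t$ be an optimal deterministic policy in $\widehat P$ for the reward $r_J$ assigned to $w_t$.
>    - Draw $z_t\sim\mu^{\pi_t}$ using the generative model.
>    - Set $y_t(f)=\langle f,\nu\rangle-f(z_t)-6\eta\big(\langle f^2,\nu\rangle+f(z_t)^2\big)$.
>    - Update $w_{t+1}(f)\propto w_t(f)e^{\eta y_t(f)}$.
>
> **Output:** the policy that picks $t$ uniformly at the start and then follows $\pi_t$.

Step 3 is the exponential-weights method (Freund and Schapire, 1997). Our claims concern samples only. The family $\mathcal V$ can be exponentially large, and solving Step 2 exactly is NP-hard already for $k=2$ (Motzkin and Straus, 1965).

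## 5 Sample Complexity Analysis

### 5.1 The Case of Degree-$k$ Caution

A degree-$k$ objective can have gradients of size $k$. The first lemma shows that, even so, a relative error $\eta$ on the tests changes it by only about $\eta$.

**Lemma 5.1.** For all distributions $\mu,\nu$ on $\mathcal Z$,
$$|F(\mu)-F(\nu)|\le2k\,\mathcal D(\mu,\nu)+6\eta\log(k/\eta).$$

The proof is in Appendix B. Next we compare the true and empirical polytopes in both directions. Put $\mathsf L=\log(2dHk/\eta)$ and, for a sufficiently large $C$,
$$n=\left\lceil\frac{C\,Hk\min\{k^{3/2},S\}\,\mathsf L^4}{\eta^2}\right\rceil,\qquad T=\left\lceil\frac{\log(2|\mathcal V|)}{\eta\alpha}\right\rceil.\tag{5.1}$$

**Proposition 5.2 (Planning with relative error).** With probability at least $1-\eta$, the following holds for every $w$ and both choices $(P_1,P_2)\in\{(\widehat P,P),(P,\widehat P)\}$. Let $\pi$ be an optimal deterministic policy for $r_J$ in $P_1$, and let $\mu$ be its occupancy in $P_2$. Then
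$$\langle g,\nu-\mu\rangle\le\eta\langle q,\nu+\mu\rangle+2\alpha\qquad\text{for all }\nu\in\mathcal K(P_1).$$

The proof is in Appendix C. Our main result consists of the next two theorems.

**Theorem 5.3 (Global optimality).** Let $\epsilon\in(0,1)$ and $\eta=\epsilon/(C\log(2k/\epsilon))$, with $C$ sufficiently large. With the parameters (5.1), Algorithm 1 is $\epsilon$-optimal for every objective of degree $k$. Its cost is
$$\widetilde O\left(\frac{SAH\,k\min\{k^{3/2},S\}}{\epsilon^2}\right).$$

**Theorem 5.4 (Matching lower bound).** Let $S\ge16$, $A\ge2$, $H\ge2\log_2S$, $k\ge1$ and $\epsilon\le c$. Every algorithm that is $\epsilon$-optimal for all objectives of degree $k$ has cost at least
$$c\,\frac{SAH\,k\min\{k^{3/2},S\}}{\epsilon^2\log^4(2k)}.$$
This holds for adaptive queries and arbitrary output policies.

The proofs are in Appendices D and E. For $k=1$ we recover the risk-neutral rate. For every fixed $k$, including the mean-variance objective of Example 3.1, the global optimum has that same rate.

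The exponent $5/2$ comes from combining two statistics. A majority vote among $k$ draws responds to a bias with slope $\sqrt k$. Collisions among $k$ draws enforce a constraint on $D$ coordinates with slope $k^2/D$, which is still $\sqrt k$ when $D=k^{3/2}$. Together they force the learner to estimate a total variation distance on $k^{3/2}$ points, to accuracy $\epsilon/\sqrt k$, at a constant fraction of the pairs.

### 5.2 Extension to Arbitrary Risks

**Corollary 5.5 (Estimable risks can be optimized).** Let $F$ be any function. Suppose a statistic $\psi:\mathcal Z^k\to[0,1]$ estimates $F(\mu)$ with bias at most $\epsilon$ for every $\mu\in\mathcal K(P)$. Then Algorithm 1, run on $\psi$, is $3\epsilon$-optimal for $F$ at the cost stated in Theorem 5.3.

Indeed, replacing $F$ by $\mathbb E\psi$ changes every policy's value by at most $\epsilon$. If $F$ has no maximizer, read $F^*$ as a supremum.

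For the converse, fix a finite outcome set $\mathcal X$ and a function $\Phi$ from distributions on $\mathcal X$ to $[0,1]$. Let $k_\Phi(\epsilon)$ be the least $k\ge1$ for which $\Phi$ has a $[0,1]$-valued $k$-sample estimator with bias at most $\epsilon$ everywhere.

In a *$\Phi$-problem*, some pairs carry known labels in $\mathcal X$, and every policy gives the labelled pairs occupancy at least $1/8$. The objective is
$$F(\mu)=\Phi(p_\mu)+\mu^\top Q\mu .$$
Here $p_\mu$ is the law of the label, given that there is one, and $Q$ is a known matrix with entries in $[-128,128]$. Let $N_\Phi(\epsilon)$ be the least cost of an $\epsilon$-optimal algorithm for $\Phi$-problems.

**Theorem 5.6 (Estimation governs optimization).** Let $S,A,H,\epsilon$ be as in Theorem 5.4, and let $|\mathcal X|\le S/4$. For every $\Phi$ that is 1-Lipschitz in $\ell_1$,
$$\frac1{64}\left\lfloor\frac{k_\Phi(12\epsilon)-1}{C\log(1/\epsilon)}\right\rfloor\ \le\ \frac{N_\Phi(\epsilon)}{SAH}\ \le\ \widetilde O\left(\frac{k_\Phi(\epsilon/5)^{5/2}}{\epsilon^2}\right).$$

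The proof is in Appendix F. The quadratic term is essential. The total variation distance to a uniform prior is convex and Lipschitz, so Zhang et al. optimize it with a number of samples nearly linear in $SA$. Appendix F shows that adding a bounded quadratic raises the cost to $\widetilde\Omega(S^2AH/\epsilon^2)$ for $\epsilon\le c/\log^2S$. Thus the statistical benefit of convexity can be lost under a degree-2 perturbation, whereas the benefit of estimability survives it.

## 6 Conclusions

We determined the minimax sample complexity of globally optimizing a risk that has an unbiased $k$-sample estimator. We also showed that estimability characterizes, up to a polynomial, the cost of each Lipschitz risk in the presence of a quadratic term. Several questions remain: the exact exponent for particular subclasses of risks, the same rate without a generative model, and the output of a single stationary policy in place of a mixture.

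# Supplementary Material

## A Proof of Lemma 4.1

We use Maurey's sampling method (Pisier, 1981). Fix $j$ and abbreviate $x=x_j$, $b=b_j$. Draw $m_j\ge100\log(8d)/x$ independent tests from $w$. Let $\hat g$ and $\hat q$ be the averages of $f$ and $f^2$ over the draws.

At each pair, both $f$ and $f^2$ have variance at most $q$. By Bernstein's inequality and a union bound, with probability at least $1/2$, at every pair,
$$|\hat g-g|,\ |\hat q-q|\ \le\ \sqrt{qx/50}+x/75\ \le\ b/6 .$$
Fix one list of draws with this property.

Since $b\le q+x$, the function $\hat b=\sqrt{x(\hat q+x)}$ lies between $\sqrt{5/6}\,b$ and $\sqrt{7/6}\,b$. Hence $\rho_j=\hat g-\hat b/2$ satisfies $0\le g-\rho_j\le b$.

Set $r_j=\max_{i\le j}\rho_i$. The tuple $(r_0,\dots,r_j)$ is determined by $\sum_{i\le j}m_i\le2m_j$ elements of $\mathcal V$. ∎

We record three consequences, which use $q\le1$, $x_j\le1$ and $x_J\le\eta\alpha$:
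$$|r_j|\le3,\qquad b_j\le\sqrt{2x_j},\qquad b_J\le\sqrt{\eta q\,\alpha}+\eta\alpha\le\eta q+\alpha.\tag{A.1}$$

## B Proof of Lemma 5.1

We may assume that $\psi$ is symmetric. Fix any distribution $\sigma$ on $\mathcal Z$. Write the orthogonal decomposition (Hoeffding, 1948) under $\sigma^{\otimes k}$ as $\psi=\sum_{I\subseteq[k]}\psi_{|I|}(z_I)$, and let $\zeta_j=\mathbb E\psi_j^2$. Then
$$\sum_{j\ge1}\binom kj\zeta_j=\operatorname{Var}\psi\le\frac14 .$$
In $\bar\psi$, each term $\psi_j(z_I)$ with $I\subseteq[2k]$ and $|I|=j$ has coefficient $\kappa_j=\binom kj/\binom{2k}j\le2^{-j}$. Summing the conditional variances over the $2k$ coordinates gives
$$2k\,\mathbb E_Z\operatorname{Var}_{z}\bar\psi(Z,z)=\sum_{j\ge1}j\binom{2k}j\kappa_j^2\zeta_j=\sum_{j\ge1}j\kappa_j\binom kj\zeta_j\le\frac18 .$$
Therefore, for $(Z,z')\sim\sigma^{\otimes2k}$,
$$2k\,\mathbb E\langle f_{Z,z'}^2,\sigma\rangle\le\tfrac14.\tag{B.1}$$

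Let $\mu_t=t\mu+(1-t)\nu$. We have $F(\mu_t)=\mathbb E\bar\psi$, the function $\bar\psi$ is symmetric, and $\mu-\nu$ sums to zero. Thus
$$\tfrac{d}{dt}F(\mu_t)=2k\,\mathbb E\langle f_{Z,z'},\mu-\nu\rangle,\qquad(Z,z')\sim\mu_t^{\otimes2k}.$$
Rounding changes the inner product by at most $2\alpha$ and does not increase $f^2$. Also $\mu+\nu\le\mu_t/\min\{t,1-t\}$. With $\beta=6\eta\le1/2$, inequality (B.1) yields
$$\left|\tfrac{d}{dt}F(\mu_t)\right|\le2k\,\mathcal D(\mu,\nu)+4\eta+\frac{\beta}{4\min\{t,1-t\}} .$$
The derivative is also at most $k$ in absolute value, because $\psi\in[0,1]$. Finally,
$$2\int_0^{1/2}\min\Big\{k,\frac\beta{4t}\Big\}dt=\frac\beta2\Big(1+\log\frac{2k}\beta\Big)\le6\eta\log\frac{k}{3\eta}.$$
Since $6\log3>4$, the lemma follows. ∎

## C Proof of Proposition 5.2

Let $V_j$ be the optimal value of $r_j$ in $P_1$. Put $V_{-1}=0$ and $U_j=V_j-V_{j-1}$. By (A.1), $\|U_j\|_\infty\le HB_j$, where $B_0=3$ and $B_j=2\sqrt{x_j}$ for $j\ge1$. Since $2^J\le2\sqrt k/\eta^2$, we have $2^jB_j\le3/\eta$. Define
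$$\tau=\frac{\eta^2}{64k(J+1)^2}.$$

**Lemma C.1.** With probability at least $1-\eta$, for both choices of $(P_1,P_2)$, all $w$, all $0\le j\le J$ and all pairs,
$$|(P_1-P_2)U_j|\le\sqrt{2^j\tau/H}\;\mathrm{sd}_{P_2}U_j+2^j\tau B_j .$$

*Proof.* Fix $z=(s,a)$, a number $\Lambda\ge1$ and a vector $U$ independent of the samples at $z$. Bernstein's inequality and its empirical version (Maurer and Pontil, 2009, Theorem 4) give, with probability at least $1-6e^{-\Lambda}$,
$$|(\widehat P-P)U|(z)\le C\sqrt{\Lambda/n}\,\min\{\mathrm{sd}_PU,\mathrm{sd}_{\widehat P}U\}(z)+C\|U\|_\infty\Lambda/n.\tag{C.1}$$

We cover the possible increments $U_j$, to within $2n^{-2}$ in sup norm, by a set independent of the samples at $z$. Let $\mathcal G=n^{-2}\mathbb Z\cap[-3H,3H]$, so that $|\mathcal G|\le7Hn^2$. One such cover is $\mathcal G^S$. A second cover has at most $|\mathcal V|^{2m_j}|\mathcal G|^2$ elements, as follows.

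- If $P_1=P$, the increments are deterministic, and Lemma 4.1 counts them.
- If $P_1=\widehat P$, make $s$ terminal with payoff $u$. The resulting optimal value of a reward $r$ does not depend on the samples at $s$. It is 1-Lipschitz in $u$. It equals the unmodified value when $u$ is the unmodified value at $s$. Let $u$ range over $\mathcal G$, separately for $r_j$ and $r_{j-1}$, and take differences.

Use the smaller cover, and take a union bound over its elements, the pairs, the levels and the two choices of kernels. By (4.1), inequality (C.1) holds throughout with
$$\Lambda=\Lambda_j\le C\,2^j\min\{k^{3/2},S\}\,\mathsf L^2 .$$
Choosing the constant in (5.1) large enough makes $\Lambda_j/n$ at most any prescribed constant multiple of $2^j\tau/H\le1$.

Passing from a cover element to $U_j$ adds $O(n^{-2})$ to the bound, because standard deviations are 1-Lipschitz in sup norm. Since $B_j\ge1/n$, this error is absorbed by the last term of (C.1). ∎

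**Lemma C.2.** Let $\mu\in\mathcal K(P_2)$, and suppose $W(W-\gamma P_2W)\le|W|\,y$ on the support of $\mu$. Then
$$\gamma\|\mathrm{sd}_{P_2}W\|_\mu\le\sqrt H\,\|y\|_\mu .$$

*Proof.* Pointwise,
$$2W(W-\gamma P_2W)=\big(W^2-\gamma P_2(W^2)\big)+\frac{W^2}{H}+\gamma(W-P_2W)^2+\gamma(\mathrm{sd}_{P_2}W)^2 .$$
By (2.1), the first term has nonnegative integral against $\mu$. Hence
$$\gamma\|\mathrm{sd}_{P_2}W\|_\mu^2\le2\|W\|_\mu\|y\|_\mu-\|W\|_\mu^2/H\le H\|y\|_\mu^2 .$$
The claim follows because $\gamma^2\le\gamma$. ∎

We now prove the proposition on the event of Lemma C.1. Put
$$\bar q=\langle q,\mu\rangle,\qquad Y=\sqrt{\bar q+1/k},\qquad E=\sum_{j=0}^J\gamma\|(P_1-P_2)U_j\|_\mu .$$
Let $W_j=V_J-V_j=\sum_{i>j}U_i$. Then $\gamma\|(P_1-P_2)W_j\|_\mu\le E$ for all $j\ge-1$.

**Step 1. Variances of the remainders.** On the pairs used by $\pi$, we have $V_J=r_J+\gamma P_1V_J$ and $V_j\ge r_j+\gamma P_1V_j$ for $j\ge0$. So for $j\ge0$,
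$$W_j\ge0,\qquad W_j-\gamma P_2W_j\le b_j+\gamma(P_1-P_2)W_j .$$
Moreover $\|b_j\|_\mu^2=x_j\bar q+x_j^2\le2^{-j}Y^2$. Lemma C.2 gives
$$\gamma\|\mathrm{sd}_{P_2}W_j\|_\mu\le\sqrt H\,(2^{-j/2}Y+E).$$

For $W_{-1}=V_J$, we have the equality $W_{-1}-\gamma P_2W_{-1}=r_J+\gamma(P_1-P_2)W_{-1}$. Since $g^2\le q$, we also have $\|r_J\|_\mu\le\|g\|_\mu+\|b_J\|_\mu\le2Y$. Lemma C.2 gives the bound $\sqrt H(2Y+E)$ in this case.

Since $U_j=W_{j-1}-W_j$, for every $j\ge0$,
$$\gamma\|\mathrm{sd}_{P_2}U_j\|_\mu\le\sqrt H\,(3\cdot2^{-j/2}Y+2E).$$

**Step 2. Bounding $E$.** Substitute this into Lemma C.1 and sum over the levels:
$$E\le(J+1)\Big[\sqrt\tau\,\big(3Y+2\cdot2^{J/2}E\big)+\frac{3\tau}\eta\Big]\le\frac{3\eta Y}{8\sqrt k}+\frac E2+\frac{3\alpha}{64}.$$
Using $Y/\sqrt k\le\bar q/2+1/k$, we obtain $E\le\eta\bar q+\alpha$.

**Step 3. Comparing the models.** Let $\nu\in\mathcal K(P_1)$. Apply (2.1) first in $P_1$ and then in $P_2$:
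$$\langle r_J,\nu\rangle\le(1-\gamma)\langle\xi,V_J\rangle=\langle\mu,\,r_J+\gamma(P_1-P_2)V_J\rangle\le\langle g,\mu\rangle+E .$$
By (A.1), the left side is at least $\langle g-\eta q,\nu\rangle-\alpha$. Combining this with Step 2 proves the proposition. ∎

## D Proof of Theorem 5.3

Condition on a kernel $\widehat P$ for which Proposition 5.2 holds.

**Step 1. The target is good.** Let $\mu^*$ maximize $F$ on $\mathcal K(P)$. Apply the proposition with $(P_1,P_2)=(P,\widehat P)$. For every $w$, there is $\nu'\in\mathcal K(\widehat P)$ with
$$\sum_fw_f\big[\langle f,\mu^*-\nu'\rangle-\eta\langle f^2,\mu^*+\nu'\rangle\big]\le2\alpha .$$
This expression is affine in each of $w$ and $\nu'$. By the minimax theorem, a single $\nu_0\in\mathcal K(\widehat P)$ satisfies $\mathcal D(\mu^*,\nu_0)\le2\alpha$. The target $\nu$ satisfies $F(\nu)\ge F(\nu_0)$.

**Step 2. The samples track the target.** Write $\mu_t=\mu^{\pi_t}$ and $\hat\mu=T^{-1}\sum_t\mathbf e_{z_t}$. For a test $f$, put
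$$e=\langle f,\nu\rangle-f(z_t),\qquad v=\langle f^2,\nu\rangle+f(z_t)^2 .$$
Then $e^2\le2v$ and $v\le2$. The number $x=\eta y_t(f)=\eta e-6\eta^2v$ satisfies $|x|\le1$ and
$$x^2\le4\eta^2v+144\eta^4v\le5\eta^2v .$$
Therefore
$$\exp(\eta y_t(f))\le1+x+x^2\le1+\eta e-\eta^2v.\tag{D.1}$$

Average (D.1) over $f\sim w_t$ and $z_t\sim\mu_t$. By the proposition with $(P_1,P_2)=(\widehat P,P)$, the result is at most $1+2\eta\alpha$. Iterating,
$$\mathbb E\sum_f\exp\Big(\eta\sum_ty_t(f)\Big)\le|\mathcal V|\exp(2\eta\alpha T).$$
Since $\max_fT^{-1}\sum_ty_t(f)=\mathcal D(\nu,\hat\mu)$, Jensen's inequality gives $\mathbb E\,\mathcal D(\nu,\hat\mu)\le3\alpha$.

**Step 3. The samples represent the output.** The output policy has occupancy $\bar\mu=T^{-1}\sum_t\mu_t$. Apply (D.1) with $\mu_t$ in place of $\nu$. For each fixed $f$, the conditional mean of its right side is at most 1. The same argument as in Step 2 gives $\mathbb E\,\mathcal D(\bar\mu,\hat\mu)\le\alpha$.

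**Step 4. Conclusion.** Apply Lemma 5.1 to $(\mu^*,\nu_0)$, $(\nu,\hat\mu)$ and $(\hat\mu,\bar\mu)$. The event that the proposition fails contributes at most $\eta$. Thus
$$\mathbb E[F^*-F(\bar\mu)]\le12k\alpha+18\eta\log(k/\eta)+\eta\le24\eta\log(k/\eta)\le\epsilon .$$
The expected number of queries is at most $dn+HT$. By (4.1), $T=\widetilde O(dk/\eta^2)$, which gives the stated cost. ∎

## E Proof of Theorem 5.4

### E.1 A search problem

Let $h=\lfloor\log_2S\rfloor-2$. Use fewer than $S/2$ states for a complete binary tree of depth $h$. At an inner node, action 1 moves left and every other action moves right. All states outside the tree are absorbing.

Call the $K=2^hA\ge\max\{8,SA/8\}$ leaf-action pairs *arms*. Arm $i$ stays at its leaf with probability $\gamma$. Otherwise it *exits* to a state drawn from a distribution $p^i$ on a set $\mathcal X$ of absorbing states. The initial distribution puts mass $1/2$ on the root and the rest on absorbing states outside $\mathcal X$.

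Set $\omega=\gamma^{h+1}/(2(1+\gamma))$. Since $H\ge2\log_2S$, we have $\omega\in[1/8,1/4]$. Under any policy the arms have total occupancy $\omega/\gamma$, so we may write
$$\mu(i)=\omega u_i/\gamma$$
for a probability vector $u$. This vector depends on the policy but not on the exit laws. By (2.1), the state occupancy on $\mathcal X$ is $\omega p$, where $p=\sum_iu_ip^i$.

Call priors $\Pi_0,\Pi_1$ on exit laws *$M$-close* if the two resulting laws of $M$ conditionally i.i.d. draws are within $1/4$ in total variation.

**Lemma E.1.** Let $\Pi_0,\Pi_1$ be $M$-close, with $M\ge1$. Choose an arm $*$ uniformly. Draw $p^*\sim\Pi_1$, and draw all other exit laws independently from $\Pi_0$. Any algorithm of cost at most $SAHM/64$ outputs a policy with $\mathbb Eu_*\le1/2$.

*Proof.* Consider the null experiment in which every exit law is drawn from $\Pi_0$. There the arm $*$ is independent of the run, so $\mathbb Eu_*=1/K$. Each query produces an exit with probability at most $1/H$, so the expected total number of exits is at most $KM/8$. Hence arm $*$ produces more than $M$ exits with probability at most $1/8$.

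Couple the two experiments so that all randomness agrees except the sequence of exit states of arm $*$. The first $M$ entries of that sequence can be made to agree with probability at least $3/4$. The outputs then differ with probability at most $3/8$. Thus $\mathbb Eu_*\le1/K+3/8\le1/2$. ∎

### E.2 Two priors

Let $D=|\mathcal X|$ be even, and define the convex function
$$\Psi(p)=\sum_x(p_x-1/D)_+ .$$
This is the total variation distance to the uniform distribution. The next lemma uses the moment-matching method of Lepski et al. (1999); see also Jiao et al. (2018).

**Lemma E.2.** There is an absolute constant $D_0$ such that the following holds when $D=2$ or $D\ge D_0$. There is $G\ge c/\log^2(2D)$ such that, for every $\delta\in(0,1/4]$, there are $\lfloor D/(16\delta^2)\rfloor$-close priors and a number $\Psi_0\in[0,1]$ with these properties, where $\Gamma=\delta G/4$:

- $p_x\le2/D$ for all $x$ under both priors;
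- $\Psi\le\Psi_0$ under $\Pi_0$;
- $\Psi-\Psi_0\in[\Gamma,2\Gamma]$ under $\Pi_1$.

*Proof.* Group the outcomes into $D'=D/2$ pairs, and set $p_{i,\pm}=(1\pm\delta\theta_i)/D$ with $\theta_i\in[-1,1]$. Then $\Psi$ equals $\delta/2$ times the average of the $|\theta_i|$. Let $M=\lfloor D'/(8\delta^2)\rfloor$.

If $D=2$, take $\theta=0$ under $\Pi_0$ and $\theta=1$ under $\Pi_1$, with $G=1$ and $\Psi_0=\delta/8$. The total variation distance is at most $\frac12\sqrt{(1+\delta^2)^M-1}<1/4$.

Otherwise let $\ell=\lceil\log_4(16D')\rceil$. Consider the two laws of $\theta=(B-\ell)/\ell$, where $B\sim\mathrm{Bin}(2\ell,1/2)$ is conditioned to be even or odd. For any function of $B$, the difference between its two means is $2\cdot4^{-\ell}$ times its $2\ell$-th forward difference at 0. So all moments of order below $2\ell$ agree.

The second difference of $|B-\ell|$ equals 2 at one point and 0 elsewhere. Hence the two means of $|\theta|$ differ by
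$$G=\frac{4^{1-\ell}}{\ell}\binom{2\ell-2}{\ell-1}\ge\frac1{2\ell^2}.$$
Label the laws so that law 1 has the larger mean. Draw the $\theta_i$ independently from the chosen law.

The law of the pair indices in $M$ draws does not depend on $\theta$. Given that pair $i$ is hit $n_i$ times, its signs $\sigma_j$ have density
$$\sum_{I\subseteq[n_i]}\delta^{|I|}\,\mathbb E[\theta^{|I|}]\prod_{j\in I}\sigma_j$$
with respect to uniform signs. By Parseval's identity, the two sign laws differ in total variation by at most $\big(\sum_{j\ge2\ell}\binom{n_i}j\delta^{2j}\big)^{1/2}$.

Now $\mathbb E\binom{n_i}j\delta^{2j}\le(M\delta^2/D')^j\le8^{-j}$. By Jensen's inequality and summation over the pairs, the total distance is at most $D'4^{-\ell}\le1/16$.

Finally, condition each prior on the average of the $|\theta_i|$ lying within $G/4$ of its mean. By Chebyshev's inequality, this removes probability at most $16\ell^4/D'$, which is at most $1/16$ for $D\ge D_0$. The conditioned priors are $M$-close. Take $\Psi_0=\frac\delta2(\mathbb E_0|\theta|+G/4)$, where $\mathbb E_0$ refers to the unconditioned law 0. ∎

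### E.3 The objective

Suppose first that $k\ge9$. Let $l$ be the largest odd integer at most $k/3$. Let $D$ be the largest even integer at most $\min\{l^{3/2},S/4\}$, and replace it by 2 if it is below $D_0$. Then $l=\Theta(k)$ and $D=\Theta(\min\{k^{3/2},S\})$.

Use the priors of Lemma E.2 with $\Gamma=512\epsilon/\sqrt l$. The corresponding parameter is
$$\delta=4\Gamma/G=O\big(\epsilon\log^2(2D)/\sqrt l\big).$$
Since $D\le l^{3/2}$, we have $\delta\le1/4$ for $\epsilon\le c$.

For each $x\in\mathcal X$, designate a further absorbing state as its *register*, with initial mass $1/(2D)$. At a register, action 1 is called *open* and the other actions *closed*. At an outcome state, action 1 is called a *claim*. Let $o_x$ be the fraction of the occupancy of register $x$ that is open. Let $c_x$ be the fraction of the occupancy of outcome $x$ that is claimed. Put
$$v=\sum_xp_xc_x(1-o_x).$$
The statistic $\psi$ uses three disjoint blocks of $l$ draws.

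**Collisions.** Let $Y$ count the pairs of draws, one from each of the first two blocks, in which the first draw is a closed register $x$ and the second is a claim at the same $x$. For each $x$, the two events have probabilities $(1-o_x)/(2D)$ and $\omega p_xc_x$. Both are at most $1/(2D)$.

Separating identical, overlapping and disjoint pairs of draws gives
$$\lambda:=\mathbb EY=\frac{l^2\omega v}{2D},\qquad\mathbb EY^2\le\lambda^2+\lambda(1+l/D).$$
The second-moment inequality and $D+l\le2l^{3/2}$ imply
$$\mathbb P(Y=0)\le\Big(1+\frac{l^2\omega v}{2(D+l)}\Big)^{-1}\le\Big(1+\frac{\sqrt l\,\omega v}4\Big)^{-1}.\tag{E.1}$$

**Vote.** Define
$$\phi(z)=\tfrac14\big(\mathbf 1\{z\text{ is a claim}\}-2\omega\,\mathbf 1\{z\text{ is open}\}-\omega\Psi_0\big)\in[-1,1].$$
Attach to each draw $z$ in the third block an independent sign with mean $\phi(z)$. Let $\psi$ be $\mathbf 1\{Y=0\}$ times the conditional probability that the majority of these signs is positive. Then $\psi\in[0,1]$ and
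$$F(\mu)=\mathbb P(Y=0)\cdot\frac{1+\mathrm{Maj}(\langle\phi,\mu\rangle)}2,$$
where $\mathrm{Maj}(y)$ is the expected majority of $l$ independent signs with mean $y$.

We have $\mathrm{Maj}(0)=0$ and $\mathrm{Maj}'(y)=a_l(1-y^2)^{(l-1)/2}$. Here $a_l$ is the mean absolute value of a sum of $l$ uniform signs, so $\sqrt{l/2}\le a_l\le\sqrt l$. In particular $0\le\mathrm{Maj}'\le\sqrt l$ everywhere, and $\mathrm{Maj}'\ge\sqrt l/2$ on $[0,1/(2\sqrt l)]$.

**The value of a policy.** Draw an instance as in Lemma E.1, and put
$$y_*=\frac\omega4\big(\Psi(p^*)-\Psi_0\big)\in[\Gamma/32,\Gamma/8].$$
For any policy,
$$\sum_x(p_xc_x-o_x/D)=v+\sum_xo_x(p_xc_x-1/D)\le v+\Psi(p).$$
By convexity, $\Psi(p)-\Psi_0\le u_*(\Psi(p^*)-\Psi_0)$. Therefore
$$\langle\phi,\mu\rangle=\frac\omega4\Big[\sum_x(p_xc_x-o_x/D)-\Psi_0\Big]\le u_*y_*+\frac{\omega v}4 .$$
Since $\mathrm{Maj}(u_*y_*)\ge0$, it follows that
$$1+\mathrm{Maj}(\langle\phi,\mu\rangle)\le\big(1+\mathrm{Maj}(u_*y_*)\big)\Big(1+\frac{\sqrt l\,\omega v}4\Big).$$
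Together with (E.1), this gives
$$F(\mu)\le\frac{1+\mathrm{Maj}(u_*y_*)}2 .$$

Now consider the policy that uses only arm $*$, and that opens and claims exactly those $x$ with $p^*_x>1/D$. It has $Y=0$ almost surely and $\langle\phi,\mu\rangle=y_*$. For $\epsilon\le1/128$ we have $y_*\le1/(2\sqrt l)$. Hence every policy satisfies
$$F^*-F(\mu)\ge\frac{\sqrt l}4\,y_*(1-u_*)\ge4\epsilon(1-u_*).$$

By Lemma E.1, an $\epsilon$-optimal algorithm must have cost greater than
$$\frac{SAH}{64}\left\lfloor\frac D{16\delta^2}\right\rfloor\ge c\,\frac{SAH\,k\min\{k^{3/2},S\}}{\epsilon^2\log^4(2k)} .$$

If $k<9$, take $D=2$ and $\delta=64\epsilon$. Let $\psi$ indicate that the first draw lies at outcome $(1,+)$. Then $F^*-F(\mu)=\omega\delta(1-u_*)/2\ge4\epsilon(1-u_*)$, and Lemma E.1 again gives the bound. ∎

## F Proof of Theorem 5.6

**Upper bound.** Let $k=k_\Phi(\epsilon/5)$. Among $O(k+\log(1/\epsilon))$ draws from $\mu\in\mathcal K(P)$, at least $k$ are labelled with probability at least $1-\epsilon/5$. Given that there are enough, the first $k$ labels are i.i.d. from $p_\mu$.

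Apply the estimator of $\Phi$ to these labels, using 0 if there are too few, and add $Q(z_1,z_2)$. This statistic takes values in $[-128,129]$ and has bias at most $2\epsilon/5$. Rescale it and apply Theorem 5.3 with accuracy $\epsilon/5$ in the original scale. The total error is at most $\epsilon$.

**Lower bound.** Put $\Gamma=4\epsilon$. Let $R=\lceil C\log(1/\epsilon)\rceil$ and $M=\lfloor(k_\Phi(3\Gamma)-1)/R\rfloor$. We may assume $M\ge1$.

We claim that, for some threshold $t$, there are $M$-close priors supported on $\{\Phi\le t\}$ and $\{\Phi\ge t+\Gamma\}$. Suppose not, and fix $t\in\Gamma\mathbb Z\cap[0,1]$. If one of the two sets is empty, a constant test distinguishes them. Otherwise the convex hulls of their $M$-fold product laws are compact and more than $1/4$ apart in total variation. By the minimax theorem, some $[0,1]$-valued statistic has means on the two sets that are separated by $1/4$.

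Average each statistic over $R$ independent blocks. By Hoeffding's inequality and a union bound, all the resulting tests are correct with probability at least $1-\Gamma$. Output the largest threshold whose test answers "high", or 0 if there is none. When all tests are correct, this output is within $2\Gamma$ of $\Phi$. We have built an estimator with bias at most $3\Gamma$ from $MR<k_\Phi(3\Gamma)$ draws, a contradiction.

Use these priors in the search MDP of Appendix E.1. Label every pair at an outcome state by that state, so that $p_\mu=\sum_iu_ip^i$. Choose $Q$ to be diagonal, with entry $2\gamma^2/\omega^2\le128$ on the arms and 0 elsewhere. Then $\mu^\top Q\mu=2\|u\|_2^2$.

For each arm $i$, the Lipschitz condition gives $\Phi(p_\mu)\le\Phi(p^i)+2(1-u_i)$. Averaging with weights $u_i$ yields
$$F(\mu)\le\sum_iu_i\Phi(p^i)+2 .$$
Using only arm $*$ gives the value $\Phi(p^*)+2$. Hence $F^*-F(\mu)\ge4\epsilon(1-u_*)$, and Lemma E.1 gives $N_\Phi(\epsilon)\ge SAHM/64$. ∎

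**Total variation plus a quadratic.** Take $\Phi=1-\Psi$ and an admissible $D=\Theta(S)$ with $D\le S/4$. In Lemma E.2 choose $\delta=16\epsilon/G$, which is at most $1/4$ when $\epsilon\le c/\log^2S$. Exchange the roles of the two priors. The last two paragraphs of the lower-bound proof then give cost at least $c\,S^2AH/(\epsilon^2\log^4S)$, as stated after Theorem 5.6.
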